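\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\rest}[2]{#1\!\!\restriction_{#2}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PS}{\mathbb{P}}
\newcommand{\XI}{\{0,1\}^\infty}
\newcommand{\ML}{\mathrm{ML}}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}

\begin{center}
{\Large \textbf{An axiomatic characterization of Martin-L\"of randomness\\
by frequency, invariance, and independence:
\vspace{1.7mm}\\
Discrete probability spaces}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

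\begin{quotation}
\noindent\textbf{Abstract.}
Tadaki proposed the thesis that repeated trials described by a discrete
probability space $P$ produce a Martin-L\"of $P$-random sequence, and supported
it by checking a list of necessary conditions. In this paper we prove a converse
for the relativized forms of these conditions. Consider any notion of randomness
relative to an oracle which depends only on the Turing degree of the oracle and
admits at least one random sequence for each oracle. Suppose that its random
sequences omit outcomes of probability zero, obey the law of large numbers for
$P$, remain random under shuffling and place selection computable in the oracle,
and satisfy van Lambalgen's Theorem. We show that they are all Martin-L\"of
$P$-random relative to the oracle. Martin-L\"of $P$-randomness meets these
conditions, and is therefore the weakest notion which does. This holds for every
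$P$, computable or not, on a finite or recursively enumerable sample space. The
conditions mention no measure on sequences, no test, no martingale, and no
complexity. The proof shows that a counterexample would allow an observer to
send a message merely by selecting trials. Expander graphs on the symmetric
groups do the work which an assumption about measure would otherwise do.
\end{quotation}

\begin{quotation}
\noindent\textit{Key words\/}:
probability, algorithmic randomness, collective, ensemble,
Martin-L\"of randomness, place selection, independence,
van Lambalgen's Theorem, expander graph
\end{quotation}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Probability theory is applied to individual sequences of outcomes, but its
axioms do not say which sequences may occur. Tadaki~\cite{T16,T19} proposed an
answer for a probability space $P$ whose sample space is finite or countably
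infinite. According to his thesis, the sequence of outcomes is Martin-L\"of
random with respect to the Bernoulli measure of $P$. He calls such a sequence an
\emph{ensemble} for $P$.

His evidence is that ensembles behave as we expect outcomes to behave. Take the
record of the spins of a roulette wheel. A number which is not on the wheel never
appears in it. Every other number appears with the right frequency. If a clerk
rearranges the entries by a fixed rule, or if a player decides before each spin
whether to count it, the result is again a possible record. These are the four
necessary conditions of~\cite[Section~7]{T19}. Tadaki also shows that
independence can be expressed through van Lambalgen's Theorem
\cite[Section~10]{T19}.

Necessary conditions do not single out a definition, however. A much larger class
of sequences might satisfy them equally well. This leads to the following
question.

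\begin{quote}
\textbf{Question}:
Do operational conditions of this kind force a sequence of outcomes to be
Martin-L\"of random?
\end{quote}

We show that they do, when the four conditions and van Lambalgen's Theorem are
imposed relative to every oracle, and a random sequence is assumed to exist for
every oracle.

\subsection{Historical background}

Von Mises~\cite{vM64} wanted to found probability theory on the notion of
\emph{collective}, a sequence whose limiting frequencies exist and are unchanged
by place selection. Church~\cite{Ch40} made the selections computable.
Ville~\cite{Vi39} showed that, for any countable family of selections, a
collective may violate the law of the iterated logarithm.
Martin-L\"of~\cite{M66} removed this defect by requiring a sequence to avoid all
effective null sets. His definition thus presupposes a measure on infinite
sequences, whereas von Mises wanted to start from frequencies. The classical
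strengthenings of place selection do not close the gap. Non-monotonic selection
is too weak by a theorem of Shen~\cite{S89}, and Liu and Meng~\cite{LM26} have
recently shown that even non-monotonic betting is too weak.

Van Lambalgen~\cite{vL90} proposed to treat relative randomness as a primitive
relation, governed by axioms which include existence and symmetry. The theorem
which bears his name~\cite{vL87,vL90} says that the interleaving of two sequences
is Martin-L\"of random precisely when one of them is random and the other is
random relative to it. With the usual relativization it fails for Schnorr
randomness and for computable randomness \cite{MMNRS06,Y07,FS11}; see
\cite{MR13,B20} for uniform relativization. These results treat particular
notions one at a time.

Several characterizations of randomness by invariance are known.
Schnorr~\cite{Sch71} characterized his own notion by the law of large numbers for
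all images under effective measure-preserving maps. Petrovi\'c~\cite{P12}
characterized Martin-L\"of randomness by strategies which bet on clopen sets of
equal measure, and Buss and Minnes~\cite{BM13} characterized it by the expected
gain of probabilistic strategies. The closest result to ours is due to
Rute~\cite{R16}. He showed that the Martin-L\"of random sequences form the largest
class which every almost everywhere computable measure-preserving map sends
\emph{onto} itself. In all of these results the admissible operations, or their
success, are defined in terms of measure or fair bets.

\subsection{Contribution of the paper}

We formulate six conditions on a Turing invariant notion of relative randomness:
existence, Tadaki's four conditions, and van Lambalgen's Theorem. Our main
result, Theorem~\ref{main}, says that \emph{Martin-L\"of $P$-randomness is the
weakest notion which satisfies them}. The space $P$ need not be computable, and
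the notion need not be definable or measurable. The space $P$ enters the
conditions only through the limiting frequencies of single outcomes and the list
of impossible outcomes. The operations only delete, rearrange, and interleave
outcomes. In this sense Martin-L\"of randomness can be obtained on von Mises'
terms, once relative randomness is taken as primitive.

We obtain three further results. First, shuffling can be dropped from the list if
the random sequences form a non-null set for each oracle
(Theorem~\ref{nonnull}). Hence, among the Turing invariant notions which omit
impossible outcomes and satisfy von Mises' two axioms, \emph{every} proper
weakening of Martin-L\"of randomness violates the relativized van Lambalgen's
Theorem (Corollary~\ref{weakening}). Secondly, for computable $P$, Martin-L\"of
$P$-randomness is the \emph{only} $\Sigma^0_2$ notion satisfying the six
conditions (Theorem~\ref{unique}). Thirdly, suppose that no outcome has
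probability one. Then, among the sequences with the right frequencies and no
impossible outcomes, ensembles are characterized by the impossibility of
signalling through place selection (Theorem~\ref{signal}).

The idea of the proof is as follows. Interleave a non-random sequence with an
independent sequence, which we call the \emph{filler}. By skipping or not
skipping one trial, a selecting observer can put the non-random sequence on the
odd or on the even places of the output. A second observer, who sees only the
output, waits to see which of the two parts is first rejected by a test. In this
way the first observer transmits one bit in each round, and this contradicts the
symmetry of independence. The difficulty is that the filler might be rejected
too, since we know nothing about it beyond the conditions. We use the expander
graphs of Kassabov~\cite{K07} to prove that this happens only in a set of rounds
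of density zero.

Some ingredients have precedents. Timing two parts of a sequence against each
other goes back to \cite{MSU98,MMNRS06}. Tests valid for all Bernoulli measures,
and the replacement of an unknown parameter by its estimate, appear in
\cite{M66,KH10,BGHRS11}; Section~\ref{sec-test} adapts them to countable sample
spaces. Our use of expansion is modelled on the solution of the Ruziewicz problem
on invariant means (see Lubotzky~\cite{L94}), and on equidecomposition by
matchings in expanders~\cite{GMP}. The expectation that a Fubini-type symmetry
should force a measure to appear was suggested by a set-theoretic result of Farah
and Zapletal~\cite{FZ04}.

\subsection{Organization of the paper}

Section~\ref{sec-prelim} fixes notation, and Section~\ref{sec-cond} states the
conditions and the main theorem. In Section~\ref{sec-test} we build a test which
does not depend on $P$, and in Section~\ref{sec-nec} we verify that ensembles
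satisfy the conditions. Sections~\ref{sec-indep}, \ref{sec-select},
and~\ref{sec-shuffle} treat independence, selection, and shuffling, respectively.
They are combined in Section~\ref{sec-suff}. Section~\ref{sec-concl} discusses
which of the conditions are indispensable.

\section{Preliminaries}
\label{sec-prelim}

\subsection{Basic notation and definitions}

We write $\N=\{0,1,2,\dotsc\}$ and $\N^+=\N\setminus\{0\}$. Throughout the paper
the sample space $\Omega$ is $\N$ or a nonempty finite initial segment of $\N$.
Any nonempty finite or recursively enumerable sample space reduces to this case
by an effective enumeration without repetitions.

The sets of finite strings, nonempty finite strings, and infinite sequences over
$\Omega$ are $\Omega^*$, $\Omega^+$, and $\Omega^\infty$. Places are numbered
from~$1$. For $\alpha\in\Omega^\infty$, its $n$th element is $\alpha(n)$, its
prefix of length $n$ is $\rest{\alpha}{n}$, and the string which occupies a finite
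interval $J$ of places is $\alpha[J]$. A \emph{tail} of $\alpha$ is obtained by
deleting a prefix. For $S\subset\Omega^*$, $[S]$ is the set of infinite sequences
with a prefix in $S$. We put
\[
  \alpha\oplus\alpha':=\alpha(1)\alpha'(1)\alpha(2)\alpha'(2)\dotsc.
\]
The \emph{odd part} of a string $\sigma$ is $\sigma(1)\sigma(3)\dotsc$, and its
\emph{even part} is $\sigma(2)\sigma(4)\dotsc$.

The symmetric group $\Sym(M)$ acts on $\Omega^M$ by
$(\pi\sigma)(i):=\sigma(\pi^{-1}(i))$. Every orbit is finite. A set
$V\subset\Omega^M$ is \emph{$\delta$-thin} if $\#(V\cap O)\le\delta\,\#O$ for
every orbit $O$.

\subsection{Computability}

An \emph{oracle} is an element of $\N^\infty$. Thus every sequence over $\Omega$
is an oracle. We write $(\gamma,\beta)$ for the oracle $\gamma\oplus\beta$.
Relative computability always means ordinary Turing reducibility, and ``r.e.''
abbreviates ``recursively enumerable.'' A sequence $G_1,G_2,\dotsc$ of subsets of
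$\Omega^\infty$ is \emph{effectively open relative to $\beta$} if there is a set
$\mathcal{C}\subset\N^+\times\Omega^*$, r.e.\ relative to $\beta$, such that
$G_n=[\mathcal{C}_n]$ for all $n$. Here
$\mathcal{C}_n:=\{\sigma\mid(n,\sigma)\in\mathcal{C}\}$.

The sets $\mathcal{C}_n$ can always be taken prefix-free. Indeed, we may replace
$\mathcal{C}_n$ by the minimal elements of the $\beta$-decidable set of all
$\sigma$ having a prefix which enters $\mathcal{C}_n$ within $\abs{\sigma}$ steps.

A \emph{$\beta$-computable shuffle} of $\alpha$ is a sequence
$\alpha(f(1))\alpha(f(2))\dotsc$, where $f\colon\N^+\to\N^+$ is a
$\beta$-computable injection. A \emph{selection function} is a total function
$g\colon\Omega^*\to\{\mathrm{YES},\mathrm{NO}\}$. It \emph{selects} from $\alpha$
the subsequence of those $\alpha(k+1)$ for which
$g(\rest{\alpha}{k})=\mathrm{YES}$.

\subsection{Discrete probability spaces and ensembles}

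Let $\PS(\Omega)$ be the set of all $P\colon\Omega\to[0,1]$ with
$\sum_aP(a)=1$. We call $P$ \emph{degenerate} if $P(a)=1$ for some $a$, and
\emph{computable} if the reals $P(a)$ are computable uniformly in $a$. For a
string $\sigma$ we put $P(\sigma):=\prod_iP(\sigma(i))$. The Bernoulli measure
$\lambda_P$ on $\Omega^\infty$ is determined by
$\lambda_P([\{\sigma\}])=P(\sigma)$. Since $P(\sigma)$ is constant on each orbit,
every $\delta$-thin set $V$ satisfies $\lambda_P([V])\le\delta$.

For $\tau\in\Omega^+$, let $E_\tau(a)$ be the relative frequency of $a$ in $\tau$,
so that $E_\tau\in\PS(\Omega)$. We say that $\alpha$ \emph{has frequencies $P$} if
$E_{\alpha\restriction M}(a)\to P(a)$ as $M\to\infty$, for every $a\in\Omega$. We
say that $\alpha$ is \emph{$P$-possible} if $P(\alpha(n))>0$ for every $n$.

\begin{definition}[Martin-L\"of $P$-randomness \cite{M66,T19}]
Let $P\in\PS(\Omega)$ and let $\beta$ be an oracle. A \emph{$P$-test relative to
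$\beta$} is a sequence $G_1,G_2,\dotsc$, effectively open relative to $\beta$,
such that $\lambda_P(G_n)<2^{-n}$ for all $n$. It \emph{covers} the elements of
$\bigcap_nG_n$. We write $\ML_P(\beta)$ for the set of sequences covered by no
such test. An \emph{ensemble} for $P$ is an element of $\ML_P(\beta)$ for
computable $\beta$.
\end{definition}

As in~\cite{T19}, a test has no access to $P$, and $P$ may be non-computable.

\section{Conditions on the notion of probability}
\label{sec-cond}

We want to speak of a sequence of outcomes which is random for an observer who
possesses the information $\beta$, without saying in advance what this means.

\begin{definition}[Randomness notion]
A \emph{randomness notion} is a map $R$ which assigns to each oracle $\beta$ a set
$R(\beta)\subset\Omega^\infty$ depending only on the Turing degree of $\beta$. For
$P\in\PS(\Omega)$ we consider the following conditions on $R$. Each is required
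for all oracles $\beta$.
\begin{description}
\item[(C1) Existence.] $R(\beta)$ is nonempty.
\item[(C2) Impossible outcomes.] Every element of $R(\beta)$ is $P$-possible.
\item[(C3) The law of large numbers.] Every element of $R(\beta)$ has
  frequencies $P$.
\item[(C4) Shuffling.] Every $\beta$-computable shuffle of an element of
  $R(\beta)$ is in $R(\beta)$.
\item[(C5) Selection.] Every infinite sequence selected from an element of
  $R(\beta)$ by a $\beta$-computable selection function is in $R(\beta)$.
\item[(C6) Independence.] For all $\alpha,\alpha'\in\Omega^\infty$, we have
  $\alpha\oplus\alpha'\in R(\beta)$ if and only if $\alpha\in R(\alpha',\beta)$
  and $\alpha'\in R(\beta)$.
\end{description}
\end{definition}

Conditions (C2)--(C5) are the relativized forms of Tadaki's four conditions,
except that we ask for (C5) only for total selection functions. Conditions (C3)
and (C5) are von Mises' two axioms. Condition (C6) is the statement of van
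Lambalgen's Theorem. Our main result is the following.

\begin{theorem}[Characterization of ensembles]\label{main}
Let $P\in\PS(\Omega)$.
\begin{enumerate}
\item $\ML_P$ is a randomness notion which satisfies \textup{(C1)--(C6)}.
\item If a randomness notion $R$ satisfies \textup{(C1)--(C6)}, then
  $R(\beta)\subset\ML_P(\beta)$ for every oracle $\beta$.
\end{enumerate}
\end{theorem}

Thus whoever believes that sequences of outcomes are random in \emph{some} sense
which obeys (C1)--(C6) must accept Tadaki's thesis~\cite[Thesis~2]{T19}. If one
is willing to mention the measure $\lambda_P$, shuffling is not needed.

\begin{theorem}\label{nonnull}
Let $P\in\PS(\Omega)$, and let $R$ be a randomness notion which satisfies
\textup{(C2)}, \textup{(C3)}, \textup{(C5)}, and \textup{(C6)}. Suppose that
$R(\beta)$ has positive outer measure under $\lambda_P$ for every $\beta$. Then
$R(\beta)\subset\ML_P(\beta)$ for every $\beta$.
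\end{theorem}

Since $\ML_P(\beta)$ has measure one, this has the following consequence.

\begin{corollary}[Converse of van Lambalgen's Theorem]\label{weakening}
Let $P\in\PS(\Omega)$, and let $R$ be a randomness notion which satisfies
\textup{(C2)}, \textup{(C3)}, and \textup{(C5)}, with
$\ML_P(\beta)\subset R(\beta)$ for every $\beta$. Then $R$ satisfies
\textup{(C6)} if and only if $R=\ML_P$.\qed
\end{corollary}

Part (i) of Theorem~\ref{main} is proved in Section~\ref{sec-nec}. Part (ii) and
Theorem~\ref{nonnull} are proved in Section~\ref{sec-suff}.

\section{A test common to all discrete probability spaces}
\label{sec-test}

A test cannot consult $P$, but it can estimate $P$ from the sequence being
tested. For $n,M\in\N^+$ and $a\in\Omega$, put
\[
  r_n(a,M):=\sqrt{\frac{n+a+2+2\log_2(M+1)}{M}}.
\]
For a finite set $D\subset\Omega^*$ and $\tau\in\Omega^+$, put
\[
  p_n^{\pm}(D,\tau):=\lambda_{E_\tau}([D])\pm
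  \sum_{\sigma\in D}\sum_{i=1}^{\abs{\sigma}}r_n(\sigma(i),\abs{\tau}).
\]
These reals are computable uniformly in $n$, $D$, and $\tau$.

\begin{lemma}\label{estimate}
Let $Q\in\PS(\Omega)$ and $n\in\N^+$.
\begin{enumerate}
\item There is an open set $X_{Q,n}$ with $\lambda_Q(X_{Q,n})<2^{-n}$ such that
  \[
    p_n^-(D,\rest{\gamma}{M})\le\lambda_Q([D])\le p_n^+(D,\rest{\gamma}{M})
  \]
  for all $\gamma\notin X_{Q,n}$, all $M\in\N^+$, and all finite $D$.
\item If $\alpha$ has frequencies $Q$, then
  $\lim_{M\to\infty}p_n^\pm(D,\rest{\alpha}{M})=\lambda_Q([D])$ for every
  finite $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
The measure $\lambda_Q([D])$ is the sum of $Q(\sigma)$ over the minimal elements
$\sigma$ of $D$. For numbers in $[0,1]$ we have
$\abs{\prod_ix_i-\prod_iy_i}\le\sum_i\abs{x_i-y_i}$. Hence
\begin{equation}\label{lipschitz}
  \abs{\lambda_{E_\tau}([D])-\lambda_Q([D])}
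  \le\sum_{\sigma\in D}\sum_{i=1}^{\abs{\sigma}}
  \abs{E_\tau(\sigma(i))-Q(\sigma(i))}.
\end{equation}
This gives (ii), because $r_n(a,M)\to0$ as $M\to\infty$.

Let $X_{Q,n}$ be the set of all $\gamma$ such that
$\abs{E_{\gamma\restriction M}(a)-Q(a)}>r_n(a,M)$ for some $a$ and $M$. By
Hoeffding's inequality~\cite{H63},
\[
  \lambda_Q(X_{Q,n})\le\sum_{a,M}2e^{-2Mr_n(a,M)^2}
  \le\sum_{a\ge0}\sum_{M\ge1}\frac{2^{-n-a-1}}{(M+1)^2}<2^{-n}.
\]
Now (i) follows from \eqref{lipschitz}.
\end{proof}

\begin{lemma}\label{common}
There is an oracle Turing machine which enumerates, relative to each oracle
$\beta$, a set $\mathcal{U}^\beta\subset\N^+\times\Omega^+$ with the following
properties.
\begin{enumerate}
\item $\lambda_Q([\mathcal{U}^\beta_n])<2^{-n}$ for all $Q\in\PS(\Omega)$ and all
  $n$.
\item If $P\in\PS(\Omega)$, $\alpha$ has frequencies $P$, and
  $\alpha\notin\ML_P(\beta)$, then $\alpha\in[\mathcal{U}^\beta_n]$ for all $n$.
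\end{enumerate}
\end{lemma}

\begin{proof}
For $e\in\N^+$, let $\mathcal{C}^e\subset\N^+\times\Omega^*$ be the set enumerated
by the $e$th machine relative to $\beta$. Let $D_{n,e,s}$ be the finite set of
strings which enter $\mathcal{C}^e_{n+e+1}$ within $s$ steps. We put
$\tau\in\Omega^+$ into $\mathcal{U}^\beta_n$ if, for some $e$ and $s$, it has a
prefix in $D_{n,e,s}$ and
\[
  p^+_{n+1}(D_{n,e,s},\tau)<2^{-n-e-1}.
\]

Let $\gamma\in[\mathcal{U}^\beta_n]\setminus X_{Q,n+1}$. By
Lemma~\ref{estimate}~(i), $\gamma$ lies in a set $[D_{n,e,s}]$ whose
$\lambda_Q$-measure is less than $2^{-n-e-1}$. For fixed $e$ the sets with this
property form a chain, so their union has measure at most $2^{-n-e-1}$. Therefore
\[
  \lambda_Q([\mathcal{U}^\beta_n])<2^{-n-1}+\sum_{e\ge1}2^{-n-e-1}=2^{-n}.
\]

For (ii), let $\mathcal{C}^e$ define a $P$-test which covers $\alpha$. Given $n$,
choose $s$ with $\alpha\in[D_{n,e,s}]$. Since
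$\lambda_P([D_{n,e,s}])<2^{-n-e-1}$, Lemma~\ref{estimate}~(ii) shows that
$\rest{\alpha}{M}\in\mathcal{U}^\beta_n$ for all large $M$.
\end{proof}

By delaying the verdict of this test we make it decidable, and small in a purely
combinatorial sense.

\begin{lemma}\label{stop}
For every oracle $\beta$ there are sets $S_1,S_2,\dotsc\subset\Omega^+$, decidable
relative to $\beta$ uniformly in the index, with the following properties.
\begin{enumerate}
\item Every extension of a string in $S_n$ is in $S_n$.
\item $S_n\cap\Omega^M$ is $2^{1-n}$-thin for all $n,M\in\N^+$.
\item If $P\in\PS(\Omega)$, $\alpha$ is $P$-possible and has frequencies $P$, and
  $\alpha\notin\ML_P(\beta)$, then every tail of $\alpha$ has a prefix in $S_n$
  for every $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S_n$ consist of all $\sigma$ having a prefix $\tau$ which satisfies
$2^n\abs{\tau}^2\le\abs{\sigma}$ and enters $\mathcal{U}^\beta_n$ within
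$\abs{\sigma}$ steps. Decidability and (i) are clear.

For (ii), let $O\subset\Omega^M$ be an orbit, and let $Q$ be the common value of
$E_\sigma$ for $\sigma\in O$. Let $L$ be the largest integer with $2^nL^2\le M$.
If $\sigma\in S_n\cap O$, then $\rest{\sigma}{L}$ has a prefix in
$\mathcal{U}^\beta_n$. For $\sigma$ uniformly distributed on $O$, the string
$\rest{\sigma}{L}$ is a sample without replacement from an urn of $M$ labelled
balls with composition $Q$. A sample of size $L$ \emph{with} replacement has a
prefix in $\mathcal{U}^\beta_n$ with probability less than $2^{-n}$, by
Lemma~\ref{common}~(i). It repeats no ball with probability at least
$1-L^2/M\ge1/2$, and conditioned on this event it is a sample without
replacement. Hence $\#(S_n\cap O)\le2^{1-n}\#O$.

For (iii), write $\alpha=\rho\alpha'$ with $\rho\in\Omega^*$. Since $\alpha$ is
$P$-possible, there is $k\in\N$ with $2^{-k}\le P(\rho)$. If $(G_n)$ is a $P$-test
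relative to $\beta$ which covers $\alpha$, then the sets
$\{\gamma\mid\rho\gamma\in G_{n+k}\}$ form a $P$-test relative to $\beta$ which
covers $\alpha'$. Moreover, $\alpha'$ has frequencies $P$. Thus
$\alpha'\in[\mathcal{U}^\beta_n]$ by Lemma~\ref{common}~(ii), and all sufficiently
long prefixes of $\alpha'$ are in $S_n$.
\end{proof}

\section{Ensembles satisfy the conditions}
\label{sec-nec}

For (C1)--(C5) the arguments of~\cite{T16,T19} relativize, and we recall them
briefly. Condition (C6) needs an additional step, because $P$ may be
non-computable.

\begin{proof}[Proof of Theorem~\ref{main}~(i)]
Clearly $\ML_P(\beta)$ depends only on the degree of $\beta$. There are countably
many tests relative to $\beta$, so $\ML_P(\beta)$ has measure one, and (C1) holds.
If $P(a)=0$, the sequences containing $a$ form an effectively open null set. This
gives (C2).

For (C3), suppose that $E_{\alpha\restriction M}(a)>q$ for infinitely many $M$,
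where $q$ is a rational greater than $P(a)$. By Hoeffding's inequality, the sets
$[\{\tau\mid\abs{\tau}\ge Kn,\ E_\tau(a)>q\}]$ form a $P$-test when the integer $K$
is large enough. This test covers $\alpha$. Deviations below $P(a)$ are treated in
the same way.

For (C4) and (C5), fix a $\beta$-computable injection or selection function. For
each string $\sigma$, consider the set of those $\alpha$ whose derived sequence
begins with $\sigma$. It is effectively open relative to $\beta$, uniformly in
$\sigma$. Its measure is at most $P(\sigma)$, since each derived element is taken
from a place which has not yet been inspected (see
\cite[Sections~7.3 and~7.4]{T19}). Hence a test which covers the derived sequence
pulls back to a test which covers $\alpha$.

We turn to the ``only if'' part of (C6). Let
$\alpha\oplus\alpha'\in\ML_P(\beta)$. By (C4), both $\alpha$ and $\alpha'$ are in
$\ML_P(\beta)$, so $\alpha$ has frequencies $P$. The sets
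\[
  \{\delta\oplus\gamma\mid\gamma\in\Omega^\infty,\
  \delta\in[\mathcal{U}_n^{(\gamma,\beta)}]\}
\]
are effectively open relative to $\beta$. They form a $P$-test, by
Lemma~\ref{common}~(i) and Fubini's theorem. If
$\alpha\notin\ML_P(\alpha',\beta)$, this test covers $\alpha\oplus\alpha'$ by
Lemma~\ref{common}~(ii), a contradiction.

For the ``if'' part, suppose that $\alpha'\in\ML_P(\beta)$, and that a $P$-test
$([\mathcal{C}_n])$ relative to $\beta$ covers $\alpha\oplus\alpha'$. We show that
$\alpha\notin\ML_P(\alpha',\beta)$. Let $D^\gamma_{n,s}$ be the set of odd parts of
those strings which enter $\mathcal{C}_{2n}$ within $s$ steps and whose even part
is a prefix of $\gamma$. Put
\begin{align*}
  A_n^\gamma&:=\textstyle\bigcup_s[D^\gamma_{n,s}]
    =\{\delta\mid\delta\oplus\gamma\in[\mathcal{C}_{2n}]\},\\
  B_n&:=\{\gamma\mid\lambda_P(A_n^\gamma)>2^{-n}\},\\
  B'_n&:=\{\gamma\mid p^-_n(D^\gamma_{n,s},\rest{\gamma}{M})>2^{-n}
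    \text{ for some $s$ and $M$}\}.
\end{align*}
Fubini's theorem gives $\lambda_P(B_n)<2^{-n}$. The sets $B'_n$ are effectively
open relative to $\beta$, and $B'_n\subset B_n\cup X_{P,n}$ by
Lemma~\ref{estimate}~(i). So the sets $\bigcup_{n\ge k+2}B'_n$, for $k\in\N^+$,
form a $P$-test relative to $\beta$. It follows that $\alpha'$ lies in only
finitely many $B'_n$.

Since $\alpha'$ has frequencies $P$, Lemma~\ref{estimate}~(ii) shows that
$\alpha'\in B_n$ implies $\alpha'\in B'_n$. Thus there is $n_0\ge1$ such that
$\alpha'\notin B_n$ for all $n>n_0$. The sets $A^{\alpha'}_{n+n_0}$ then form a
$P$-test relative to $(\alpha',\beta)$ which covers $\alpha$.
\end{proof}

\section{Independence and the comparison of two experiments}
\label{sec-indep}

We now study an arbitrary randomness notion. First we derive the symmetry of
independence.

\begin{lemma}[Symmetry]\label{symmetry}
Let $R$ be a randomness notion satisfying \textup{(C5)} and \textup{(C6)}. If
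$\alpha'\in R(\beta)$ and $\alpha\in R(\alpha',\beta)$, then $\alpha\in R(\beta)$
and $\alpha'\in R(\alpha,\beta)$.
\end{lemma}

\begin{proof}
By (C6), $\alpha\oplus\alpha'\in R(\beta)$. Selecting the odd places gives
$\alpha\in R(\beta)$. Selecting all places but the first gives
$\alpha'\oplus\alpha^-\in R(\beta)$, where $\alpha^-:=\alpha(2)\alpha(3)\dotsc$.
By (C6), $\alpha'\in R(\alpha^-,\beta)$. This set equals $R(\alpha,\beta)$,
because $\alpha^-$ and $\alpha$ have the same degree.
\end{proof}

Consider the following thought experiment. An observer $A$ holds a sequence
$\theta$ of outcomes and a message $\chi\in\XI$. In round $n$ she treats a portion
of $\theta$ in one of two ways, according to $\chi(n)$, and hands the result to an
observer $B$. He makes a yes-or-no observation on what he receives. Say that its
result is $u(n)$ if $\chi(n)=1$, and $v(n)$ if $\chi(n)=0$. Then $B$ obtains the
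sequence $d_\chi$ given by
\begin{equation}\label{dchi}
  d_\chi(n):=\chi(n)u(n)+(1-\chi(n))v(n).
\end{equation}
If $u$ and $v$ had different frequencies, $B$ would learn something about the
message. The next theorem shows that this is impossible.

\begin{theorem}[Comparison of two experiments]\label{compare}
Let $P\in\PS(\Omega)$ be non-degenerate, and let $R$ be a randomness notion
satisfying \textup{(C1)}, \textup{(C3)}, \textup{(C5)}, and \textup{(C6)}. Let
$\theta\in R(\beta)$, and let $u,v\in\XI$ be computable relative to
$(\theta,\beta)$. Suppose that for each $\chi\in\XI$ there is
$\zeta_\chi\in\Omega^\infty$ with the following properties.
\begin{enumerate}
\item Either $\zeta_\chi$ is selected from $\theta$ by a $(\chi,\beta)$-computable
  selection function, or $R$ satisfies \textup{(C4)} and $\zeta_\chi$ is a
  $(\chi,\beta)$-computable shuffle of $\theta$.
\item The sequence $d_\chi$ of \eqref{dchi} is computable relative to
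  $(\zeta_\chi,\beta)$.
\end{enumerate}
Then $\sum_{n\le N}(u(n)-v(n))=o(N)$ as $N\to\infty$.
\end{theorem}

\begin{proof}
Fix $a\in\Omega$ such that $p:=P(a)$ lies strictly between $0$ and $1$. By (C1),
choose $\kappa\in R(\theta,\beta)$. Let $\chi(n)$ be $1$ if $\kappa(n)=a$, and $0$
otherwise.

Whenever $\kappa\in R(\gamma)$ and $s\in\XI$ is $\gamma$-computable, we have
\begin{equation}\label{balanced}
  \sum_{n\le N}s(n)(\chi(n)-p)=o(N).
\end{equation}
This is trivial if $s$ contains finitely many ones. Otherwise, select from
$\kappa$ the places $n$ with $s(n)=1$, and apply (C5) and (C3). In particular,
\eqref{balanced} holds for $s=u$ and for $s=v$.

By Lemma~\ref{symmetry}, $\kappa\in R(\beta)$ and $\theta\in R(\kappa,\beta)$.
Since $\chi$ is computable from $\kappa$, property (i) gives
$\zeta_\chi\in R(\kappa,\beta)$. A second application of Lemma~\ref{symmetry}
gives $\kappa\in R(\zeta_\chi,\beta)$. By property (ii), \eqref{balanced} therefore
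holds also for $s=d_\chi$.

Finally, by checking the cases $\chi(n)=0$ and $\chi(n)=1$, we see that
\[
  p(1-p)\bigl(u(n)-v(n)\bigr)
  =\bigl(d_\chi(n)-(1-p)u(n)-pv(n)\bigr)\bigl(\chi(n)-p\bigr).
\]
Summing over $n\le N$ and using the three instances of \eqref{balanced} completes
the proof.
\end{proof}

\section{Signalling by selection}
\label{sec-select}

In this section we show how to send a message by selection, given a sequence
$\alpha$ which has the right frequencies but is not Martin-L\"of random. No
randomness notion is involved here.

A \emph{block system relative to $\gamma$} consists of a partition of $\N^+$ into
consecutive nonempty finite intervals $J_1,J_2,\dotsc$, together with sets
$V_n\subset\Omega^{\#J_n}$. We require the endpoints of $J_n$ to be computable,
and $V_n$ to be decidable, relative to $\gamma$ and uniformly in $n$.

\begin{theorem}[Signalling by selection]\label{race}
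Let $P\in\PS(\Omega)$. Suppose that $\alpha$ is $P$-possible and has frequencies
$P$, and that $\alpha\notin\ML_P(\beta)$. Then there is a block system
$(J_n,V_n)$ relative to $(\alpha,\beta)$, in which $V_n$ is $2^{2-n}$-thin, with
the following property. For every $\eta\in\Omega^\infty$ there are $u,v\in\XI$,
computable relative to $(\eta\oplus\alpha,\beta)$, such that
\begin{enumerate}
\item $u(n)=1$ and $v(n)=0$ whenever $\eta[J_n]\notin V_n$, and
\item for every $\chi\in\XI$, some $(\chi,\beta)$-computable selection function
  selects from $\eta\oplus\alpha$ an infinite sequence $\zeta_\chi$ such that the
  sequence $d_\chi$ of \eqref{dchi} is computable relative to
  $(\zeta_\chi,\beta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the sets $S_n$ of Lemma~\ref{stop}. We first define the block system. Put
$t_1:=1$. Given $t_n$, let $\ell_n$ be the least $\ell\ge1$ such that
\begin{equation}\label{parse}
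  \alpha(t_n)\alpha(t_n+1)\dots\alpha(t_n+\ell-1)\in S_n,
\end{equation}
and put $t_{n+1}:=t_n+\ell_n+1$. The number $\ell_n$ exists by
Lemma~\ref{stop}~(iii). Let $J_n:=\{t_n,\dots,t_n+\ell_n\}$. Let $V_n$ be the set
of strings of length $\ell_n+1$ which become an element of $S_n$ when the first
element is deleted, or when the last element is deleted.

Let $\sigma$ be uniformly distributed on an orbit in $\Omega^{\ell_n+1}$.
Conditioned on the value of its first element, the remaining string is uniformly
distributed on an orbit in $\Omega^{\ell_n}$. The same holds for the last element.
Hence $V_n$ is $2^{2-n}$-thin, by Lemma~\ref{stop}~(ii).

Next we define $u$ and $v$. Call a string of even length \emph{$n$-complete} if
its odd part or its even part is in $S_n$, and no shorter prefix of even length
has this property. The \emph{value} of an $n$-complete string is $1$ if its odd
part is in $S_n$, and $0$ otherwise. A sequence has at most one $n$-complete
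prefix.

Let $\theta:=\eta\oplus\alpha$. For $b\in\{0,1\}$, the tail of $\theta$ which
begins at the place $2t_n-1+b$ is
\begin{align*}
  &\eta(t_n)\,\alpha(t_n)\,\eta(t_n+1)\,\alpha(t_n+1)\dotsc
    &&\text{if $b=0$,}\\
  &\alpha(t_n)\,\eta(t_n+1)\,\alpha(t_n+1)\,\eta(t_n+2)\dotsc
    &&\text{if $b=1$.}
\end{align*}
By \eqref{parse}, this tail has an $n$-complete prefix $\xi_n^b$ of length at most
$2\ell_n$. The places occupied by $\xi_n^b$ lie between $2t_n-1$ and
$2t_{n+1}-3$, so different rounds do not overlap. Let $u(n)$ be the value of
$\xi_n^1$, and let $v(n)$ be the value of $\xi_n^0$. Both sequences are computable
relative to $(\theta,\beta)$.

Suppose that $\eta[J_n]\notin V_n$. The odd part of $\xi_n^0$ is a prefix of
$\eta[J_n]$ with its last element deleted. The even part of $\xi_n^1$ is a prefix
of $\eta[J_n]$ with its first element deleted. By Lemma~\ref{stop}~(i), neither of
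them is in $S_n$. Hence $v(n)=0$ and $u(n)=1$, which proves (i).

For (ii), put
\[
  \zeta_\chi:=\xi_1^{\chi(1)}\xi_2^{\chi(2)}\xi_3^{\chi(3)}\dotsc.
\]
Given $\zeta_\chi$ and $\beta$, we can cut off the $1$-complete prefix, then the
$2$-complete prefix of what remains, and so on. The values of these strings form
the sequence $d_\chi$.

It remains to give the selection function. On input $\tau\in\Omega^*$, put
$j:=\abs{\tau}+1$. Treat the even part of $\tau$ as if it were a prefix of
$\alpha$, and run the recursion \eqref{parse} as far as this prefix allows. This
finite computation yields numbers $t_1,\dots,t_m$. Answer YES if and only if, for
some $n\le m$, the number $i:=2t_n-1+\chi(n)$ satisfies $i\le j$ and the possibly
empty string $\tau(i)\dots\tau(j-1)$ has no $n$-complete prefix.

This function is total and $(\chi,\beta)$-computable. For $n\ge2$, the true value
of $t_n$ is determined by $\rest{\alpha}{t_n-2}$, and hence by
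$\rest{\theta}{2t_n-4}$. So on $\theta$ it is available before the place $2t_n-1$
is reached. Therefore the function selects from $\theta$ exactly the places
occupied by the strings $\xi_n^{\chi(n)}$.
\end{proof}

\section{Computable shuffling and expander graphs}
\label{sec-shuffle}

To use Theorem~\ref{race} we need a filler $\eta$ for which $\eta[J_n]\in V_n$
happens rarely. Almost every sequence would do. But (C1) supplies only one
sequence, and for all we know at this point it is atypical. The following theorem
shows that the conditions make it typical enough. Note that the lengths of the
blocks may grow arbitrarily fast.

\begin{theorem}[Thin events are rare]\label{rare}
Let $P\in\PS(\Omega)$ be non-degenerate, and let $R$ be a randomness notion
satisfying \textup{(C1)} and \textup{(C3)--(C6)}. Let $(J_n,V_n)$ be a block
system relative to $\gamma$ in which $V_n$ is $\delta_n$-thin, where
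$\delta_n\to0$. Then every $\eta\in R(\gamma)$ satisfies
\[
  \#\{n\le N\mid\eta[J_n]\in V_n\}=o(N).
\]
\end{theorem}

The plan is to cut $V_n$ into pieces and to move them by permutations, so as to
form many disjoint copies of $V_n$. By Theorem~\ref{compare}, each copy is visited
as often as $V_n$. Since that theorem provides no rate of convergence, the number
of pieces must be bounded independently of the length of the block. For this we
need the following result.

\begin{theorem}[Kassabov~\cite{K07}]\label{kassabov}
There are constants $L\in\N^+$ and $\varepsilon>0$ such that every $\Sym(M)$ has a
generating set of size at most $L$ whose Cayley graph is an
$\varepsilon$-expander. That is, every set $A$ of at most $M!/2$ vertices has at
least $\varepsilon\,\#A$ neighbours outside $A$.\qed
\end{theorem}

\begin{lemma}\label{copies}
For every $m\in\N^+$ there is $k\in\N^+$ with the following property. From
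$M\in\N^+$ one can compute $\pi_1,\dots,\pi_k\in\Sym(M)$ such that, for every
$(2m)^{-1}$-thin set $V\subset\Omega^M$, there is a function
$h\colon V\times\{1,\dots,m\}\to\{1,\dots,k\}$ for which the map
\[
  (\sigma,j)\mapsto\pi_{h(\sigma,j)}\sigma
\]
is injective. Moreover, $h$ can be computed from $M$ and a decision procedure for
$V$.
\end{lemma}

\begin{proof}
Let $F$ consist of the generators of Theorem~\ref{kassabov}, their inverses, and
the identity. Then $\#(FA)\ge(1+\varepsilon)\#A$ whenever $\#A\le M!/2$. The side
on which we multiply is immaterial, as one sees by taking inverses. Choose
$q\in\N^+$ with $(1+\varepsilon)^q\ge m$, and put $k:=(2L+1)^q$. The set $T:=F^q$
has at most $k$ elements, and
$\#(TA)\ge\min\{(1+\varepsilon)^q\#A,\,M!/2\}$ for every $A$. Thus
\begin{equation}\label{expansion}
  \#(TA)\ge m\,\#A\qquad
  \text{for all $A\subset\Sym(M)$ with $\#A\le M!/(2m)$.}
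\end{equation}
Property \eqref{expansion} is decidable. So, given $M$, an exhaustive search finds
a set $T=\{\pi_1,\dots,\pi_k\}$ which has it, where repetitions are allowed.

Let $O\subset\Omega^M$ be an orbit, and fix $\sigma_0\in O$. The map
$\pi\mapsto\pi\sigma_0$ from $\Sym(M)$ onto $O$ has fibres of equal size, and it
commutes with left multiplication. Applying \eqref{expansion} to preimages, we
obtain $\#(TB)\ge m\,\#B$ for every $B\subset V\cap O$.

Join each pair $(\sigma,j)\in(V\cap O)\times\{1,\dots,m\}$ to the strings
$\pi_1\sigma,\dots,\pi_k\sigma$ of $O$. A set of pairs whose first components form
a set $B$ has at most $m\,\#B$ elements, and its neighbourhood is $TB$. By Hall's
marriage theorem, some matching covers all the pairs. This defines $h$ on the
given orbit. Different orbits are disjoint, so the resulting map is injective on
all of $V\times\{1,\dots,m\}$. To compute $h(\sigma,j)$, list the finite orbit of
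$\sigma$ and take the lexicographically first suitable assignment on it.
\end{proof}

Theorem~\ref{rare} is now obtained as follows.

\begin{proof}[Proof of Theorem~\ref{rare}]
Fix $m\in\N^+$. After replacing finitely many $V_n$ by the empty set, we may
assume that every $V_n$ is $(2m)^{-1}$-thin. Lemma~\ref{copies} gives a number $k$
independent of $n$, permutations $\pi_{n,1},\dots,\pi_{n,k}\in\Sym(\#J_n)$, and
functions $h_n$. These are $\gamma$-computable uniformly in $n$. For $i\le k$ and
$j\le m$, put
\[
  V_n^{i,j}:=\{\sigma\in V_n\mid h_n(\sigma,j)=i\},\qquad
  W_n^{i,j}:=\pi_{n,i}V_n^{i,j}.
\]
For each $n$, every element of $V_n$ belongs to $V_n^{i,j}$ for exactly $m$ pairs
$(i,j)$. The sets $W_n^{i,j}$ are pairwise disjoint, by the injectivity in
Lemma~\ref{copies}.

Fix $i$ and $j$. Let $u(n)=1$ if and only if $\eta[J_n]\in V_n^{i,j}$, and let
$v(n)=1$ if and only if $\eta[J_n]\in W_n^{i,j}$. For $\chi\in\XI$, define
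$\zeta_\chi$ by
\[
  \zeta_\chi[J_n]:=
  \begin{cases}
    \pi_{n,i}\bigl(\eta[J_n]\bigr)&\text{if $\chi(n)=1$,}\\
    \eta[J_n]&\text{if $\chi(n)=0$.}
  \end{cases}
\]
This is a $(\chi,\gamma)$-computable shuffle of $\eta$. In both cases,
$d_\chi(n)=1$ if and only if $\zeta_\chi[J_n]\in W_n^{i,j}$. So $d_\chi$ is
computable relative to $(\zeta_\chi,\gamma)$. Theorem~\ref{compare}, applied to
$\eta$ and the oracle $\gamma$, yields
\[
  \#\{n\le N\mid\eta[J_n]\in V_n^{i,j}\}
  =\#\{n\le N\mid\eta[J_n]\in W_n^{i,j}\}+o(N).
\]
Adding these $km$ equalities, we obtain
\[
  m\cdot\#\{n\le N\mid\eta[J_n]\in V_n\}\le N+o(N).
\]
Since $m$ is arbitrary, the theorem follows.
\end{proof}

\section{Sufficiency of the conditions}
\label{sec-suff}

\subsection{The proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{main}~(ii) and Theorem~\ref{nonnull}]
Under the hypotheses of either theorem, $R$ satisfies (C1)--(C3), (C5), and (C6).
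If $P(a)=1$ for some $a$, then by (C2) the only element of $R(\beta)$ is
$aaa\dotsc$. This sequence has measure one, so no $P$-test covers it. We may
therefore assume that $P$ is non-degenerate.

Suppose that $\alpha\in R(\beta)\setminus\ML_P(\beta)$. By (C2) and (C3),
Theorem~\ref{race} applies to $\alpha$. It gives a block system $(J_n,V_n)$
relative to $(\alpha,\beta)$. We claim that some $\eta\in R(\alpha,\beta)$
satisfies
\begin{equation}\label{good-filler}
  \#\{n\le N\mid\eta[J_n]\in V_n\}=o(N).
\end{equation}
In the setting of Theorem~\ref{main}~(ii), the set $R(\alpha,\beta)$ is nonempty,
and each of its elements satisfies \eqref{good-filler} by Theorem~\ref{rare}. In
the setting of Theorem~\ref{nonnull}, we use the bound
$\lambda_P([V_n])\le2^{2-n}$. By the Borel--Cantelli lemma, almost every $\eta$
satisfies $\eta[J_n]\in V_n$ for only finitely many $n$. The set
$R(\alpha,\beta)$ is not null, so it contains such an $\eta$. This proves the
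claim.

By (C6), $\theta:=\eta\oplus\alpha$ is in $R(\beta)$. Let $u$ and $v$ be given by
Theorem~\ref{race} for this $\eta$. By part (ii) of that theorem, the hypotheses
of Theorem~\ref{compare} hold. Hence $\sum_{n\le N}(u(n)-v(n))=o(N)$. On the other
hand, part (i) and \eqref{good-filler} give
\[
  \sum_{n\le N}(u(n)-v(n))
  \ge N-2\,\#\{n\le N\mid\eta[J_n]\in V_n\}=N-o(N).
\]
This contradiction completes the proof.
\end{proof}

\subsection{Uniqueness for computable discrete probability spaces}

The inclusion in Theorem~\ref{main}~(ii) can be strict. For example, relative
$2$-randomness for the fair coin satisfies (C1)--(C6); see
\cite[Section~6.9]{DH10} for (C6). One further requirement removes this freedom.

Call a randomness notion $R$ a \emph{$\Sigma^0_2$ notion} if, for every $\beta$,
the complement of $R(\beta)$ is the intersection of a sequence which is
effectively open relative to $\beta$. Operationally, randomness is then a
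disjunction of countably many hypotheses, each of which can be refuted by finitely
many trials.

\begin{theorem}[Uniqueness]\label{unique}
Let $P\in\PS(\Omega)$ be computable. Then $\ML_P$ is the only $\Sigma^0_2$ notion
which satisfies \textup{(C1)--(C6)}.
\end{theorem}

\begin{proof}
We use the notation of the proof of Lemma~\ref{common}. Let $G_n$ be the union of
those sets $[D_{n,e,s}]$ whose $\lambda_P$-measure is less than $2^{-n-e-1}$. Since
$P$ is computable, $(G_n)$ is a $P$-test relative to $\beta$. It covers every
sequence outside $\ML_P(\beta)$. Thus $\ML_P$ is a $\Sigma^0_2$ notion.

Now let $R$ be any $\Sigma^0_2$ notion satisfying (C1)--(C6), and fix $\beta$. By
Theorem~\ref{main}, $R(\beta)\subset\ML_P(\beta)$. By (C1), there is a prefix-free
set $T$, r.e.\ relative to $\beta$, such that $F:=\Omega^\infty\setminus[T]$ is a
nonempty subset of $R(\beta)$. Put $q:=\lambda_P([T])$. If $q=1$, then relative to
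$\beta$ we can compute finite sets $T_n\subset T$ with
$\lambda_P([T_n])>1-2^{-n}$. The complements of the sets $[T_n]$ form a $P$-test
which covers $F$, and this is impossible. Hence $q<1$.

The next step is an argument of Ku\v{c}era~\cite{Ku85}. The set $T^k$ of
concatenations of $k$ elements of $T$ satisfies $\lambda_P([T^k])=q^k$. So the
sets $[T^{Kn}]$ form a $P$-test relative to $\beta$ when $K$ is large. Let
$\alpha\in\ML_P(\beta)$. Then there is a greatest $k\ge0$ with $\alpha\in[T^k]$.
Writing $\alpha=\rho\alpha'$ with $\rho\in T^k$, we have
$\alpha'\in F\subset R(\beta)$.

Choose $\eta\in R(\alpha',\beta)$. By (C6), $\eta\oplus\alpha'\in R(\beta)$. Each
element of $\rho$ has positive probability, so by (C3) it occurs infinitely often
in $\eta$. Hence $\alpha=\rho\alpha'$ is a computable shuffle of
$\eta\oplus\alpha'$: read $\rho$ from finitely many distinct odd places, and then
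read all the even places. By (C4), $\alpha\in R(\beta)$.
\end{proof}

\subsection{The impossibility of a signalling system}

Von Mises described a collective by the impossibility of a gambling system. Our
argument yields a similar description of an individual ensemble.

\begin{theorem}\label{signal}
Let $P\in\PS(\Omega)$ be non-degenerate. Suppose that $\alpha$ is $P$-possible and
has frequencies $P$. Then the following conditions are equivalent.
\begin{enumerate}
\item $\alpha$ is not an ensemble for $P$.
\item For $\lambda_P$-almost every $\eta$ the following holds. For every
  $\chi\in\XI$, some $\chi$-computable selection function selects from
  $\eta\oplus\alpha$ an infinite sequence which computes $\chi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i), and apply Theorem~\ref{race} with a computable $\beta$. For almost
every $\eta$ we have $\eta[J_n]\notin V_n$ for all large $n$. Then $d_\chi$ differs
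from $\chi$ in only finitely many places, so $\zeta_\chi$ computes $\chi$.

Conversely, assume that (ii) holds and that $\alpha$ is an ensemble. We use
Theorem~\ref{main}~(i). Choose $\eta\in\ML_P(\alpha)$ with the property in (ii).
Then $\theta:=\eta\oplus\alpha$ is an ensemble. Choose $\kappa\in\ML_P(\theta)$ and
$a$ with $0<P(a)<1$, and let $\chi$ mark the occurrences of $a$ in $\kappa$. Let
$\zeta$ be the sequence which (ii) provides for $\chi$. As in the proof of
Theorem~\ref{compare}, two applications of Lemma~\ref{symmetry} give
$\kappa\in\ML_P(\zeta)$. But $\zeta$ computes $\chi$, so a $\zeta$-computable
selection function selects $aaa\dotsc$ from $\kappa$. This contradicts (C5) and
(C3).
\end{proof}

\section{Concluding remarks}
\label{sec-concl}

We have shown that every Turing invariant notion of relative randomness which
satisfies (C1)--(C6) implies Martin-L\"of $P$-randomness. In particular, its
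sequences obey every effective law of probability, although the only limit law
among the conditions is the law of large numbers.

Some of the conditions are easily seen to be indispensable. If $P(a)=1$ and
$\#\Omega\ge2$, the sequences which are eventually equal to $a$ satisfy everything
except (C2). If $Q\neq P$ has the same support as $P$, then $\ML_Q$ satisfies
everything except (C3). For the fair coin, Church's collectives relative to
$\beta$ satisfy every hypothesis of Theorem~\ref{nonnull} except (C6), and by
Ville's theorem they need not be Martin-L\"of random. In that setting, therefore,
the independence condition is exactly what has to be added to von Mises' two
axioms.

We have not determined whether any of (C1), (C4), (C5), and (C6) can be omitted
from Theorem~\ref{main}~(ii). In particular, our proof uses oracles and (C6) in an
essential way. It leaves open whether Tadaki's four conditions alone, without
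oracles, admit a sequence which is not an ensemble.

\end{document}
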